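\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fn}{\mathfrak n}

\title[Coincidence of limit and extended limit solutions]
{On the coincidence of limit and extended limit solutions in impulsive control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study control systems that are affine in the derivative of an input $u$, with an ordinary control $v$ in the drift. The input ranges over a convex body, and the impulsive vector fields are smooth, independent of $u$, and produce no blow-up. Limit solutions and the extended limit solutions of Motta and Sartori are known to agree under bounds on the variation of the approximating inputs. We ask for which impulsive fields they agree, for every drift, without such bounds. For a class containing all bilinear systems and all homogeneous nilpotent approximations, we prove that this happens if and only if the noncompact part of the algebra of Lie brackets has constant rank. For general fields we prove that a Gronwall estimate independent of the variation holds exactly when impulses preserve a Lipschitz Riemannian metric on each bounded set. We deduce that the bracket relations of a system suffice to guarantee coincidence exactly when its Lie algebra is compact. Finally, for compactly supported fields, coincidence is equivalent to commutativity.
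\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the impulsive control system
\begin{equation}\label{E}
\dot x(t)=g_0(x(t),u(t),v(t))+\sum_{i=1}^m g_i(x(t))\,\dot u_i(t)\quad\text{a.e. }t\in[0,T],
\end{equation}
\begin{equation}\label{EO}
x(0)=\bar x_0,\qquad u(0)=\bar u_0,
\end{equation}
with state $x\in\R^n$ and controls $(u,v)$ in a compact set $U\times V$. In optimal control problems without coercivity the variation of $u$ may diverge along minimizing sequences, and graph completions no longer describe the limits. Aronna and Rampazzo \cite{AR} therefore defined {\it limit solutions}, as limits of classical trajectories with controls $(u_k,v)$. Motta and Sartori \cite{MS} found a problem with no minimum in this class. They introduced {\it extended limit solutions}, for which the approximating controls are $(u_k,v_k)$ with $v_k\to v$ in $L^1$.

The two notions differ when impulses amplify a vanishing change of $v$ into a motion that cannot be obtained, even approximately, with $v$ itself. A constrained problem may then have two different infima. For commuting $g_1,\dots,g_m$ the limit solution is unique and depends continuously on $v$ \cite{AR}. For noncommuting fields the two notions agree if the approximating inputs obey a BV bound, or a BV$_{loc}$ bound in the sense of \cite{MSuv} (see \cite[Thm.~4.3]{MS}), and they disagree in the examples of \cite{MS}. This leaves open the question of which {\it systems} need the extension. We say that $g=(g_1,\dots,g_m)$ has the {\it coincidence property} if the two notions agree for all drifts, initial data and controls.

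Our main result, Theorem \ref{main}, settles the question under the algebraic hypothesis (H2) below. This hypothesis holds for all bilinear systems $g_i=A_ix+b_i$, for all homogeneous nilpotent approximations, and for the examples of \cite{MS} without their cut-off. Let $\fh$ be the span of the brackets of length at least two of the $g_i$, and set
\begin{equation}\label{defm}
\fm:=\operatorname{span}\{X\in\fh:\ \text{all eigenvalues of $DX(0)$ are real}\}.
\end{equation}
We prove that
$$
\text{\it the coincidence property holds}\iff \dim\fm(x)\ \text{\it is constant on }\R^n .
$$
If the rank is constant, trajectories satisfy a Filippov-type estimate whose constants do not depend on the variation of $u$. If it is not, both phenomena found in \cite{MS}, loss of the minimum and a gap between the infima, already occur for the drift $g_0=v$. Necessity is the delicate part, because a jump of the rank need not cause any trouble at the point where it occurs. The proof is global and uses a finite version of the theorem of Borel and Serre \cite{BS} on fibrations of Euclidean space.

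We then drop (H2) and prove three further equivalences for smooth fields.
\begin{itemize}
\item A Gronwall estimate with $u$ fixed and constants independent of its variation holds for all drifts if and only if impulses preserve a Lipschitz Riemannian metric on each bounded set (Theorem \ref{Killing}).
\item All systems satisfying the bracket relations of $g$ have the coincidence property if and only if $g$ generates a compact Lie algebra (Theorem \ref{relations}).
\item Compactly supported fields have the coincidence property if and only if they commute (Theorem \ref{cutoff}).
\end{itemize}
We do not obtain a criterion for the coincidence property of an arbitrary single smooth system, nor for coincidence with one prescribed drift.

The closest earlier work on unbounded variation is that of Bressan and Rampazzo \cite{BR}, who factor the state space locally along the leaves of the bracket distribution and study the quotient system. Fast motions along a compact group, possibly with singular orbits, are factored out in quantum control \cite{KBG}, \cite{MDES}. Our sufficiency proof combines these two reductions. The Killing condition appears in \cite{MaS}, as a requirement for contraction in a given metric under all inputs; in Theorem \ref{Killing} the metric has to be constructed. To our knowledge, the equivalences above are new.

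After fixing notation and hypotheses, we illustrate the criterion in Section \ref{Sex}. Section \ref{Prel} contains the definitions and the tools. The main theorem is proved in Section \ref{Smain}, and general smooth fields are treated in Section \ref{Sfurther}.

\subsection{Notation}
$B_R$ is the open ball of radius $R$ about the origin. We write $AC(T)$ for the absolutely continuous maps $[0,T]\to U$, $L^1(T)$ for $L^1([0,T],V)$, and $\mathcal L^1$ for everywhere defined integrable maps. A {\it modulus} is a continuous increasing function $\omega:\R_+\to\R_+$ with $\omega(0)=0$. For $(u,v)\in AC(T)\times L^1(T)$, the Carath\'eodory solution of \eqref{E}--\eqref{EO} is denoted by $x[\bar x_0,\bar u_0,u,v]$, and it is called {\it regular} when it exists on $[0,T]$.

The Lie algebra generated by the $g_i$ is $\fg$, so that $\fh=[\fg,\fg]$. For a space $\mathfrak a$ of vector fields, $\mathfrak a(x):=\{X(x):X\in\mathfrak a\}$. We set $\hat g_i:=(g_i,\mathbf e_i)$, a vector field on $\R^n\times\R^m$.

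\subsection{Assumptions}
The time $T>0$ and the set $U$ are fixed. The following hypothesis is always in force.
\begin{itemize}
\item[{\bf (H1)}] {\it $U\subset\R^m$ is compact and convex, with nonempty interior. The fields $g_1,\dots,g_m$ are of class $C^\infty$ on $\R^n$. For every absolutely continuous $c:[0,1]\to U$, all solutions of $\dot x=\sum_i g_i(x)\dot c_i$ exist on $[0,1]$.}
\end{itemize}
After a translation we may suppose that $0\in\operatorname{int}U$. A {\it drift} consists of a compact set $V\subset\R^l$ and a continuous map $g_0:\R^n\times U\times V\to\R^n$ which is locally Lipschitz in $(x,u)$, uniformly in $v$. No growth condition is needed, since only equibounded trajectories enter the definitions. The {\it model drift} is $g_0=v$ with $V=\overline B_1\subset\R^n$. It is the only drift used in our negative results.

Give the coordinates positive integer weights $\nu_1\le\dots\le\nu_n$. A polynomial map or vector field on $\R^n$ is {\it weighted affine} if its $j$-th component has weighted degree at most $\nu_j$, for every $j$. The weighted affine automorphisms form a real linear algebraic group $\mathbb G$, which acts faithfully on the polynomials of weighted degree at most $\nu_n$. Its Lie algebra consists of the weighted affine vector fields. The main theorem requires:
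\begin{itemize}
\item[{\bf (H2)}] {\it for some weights, $\fh$ is the Lie algebra of an algebraic subgroup of $\mathbb G$.}
\end{itemize}
We then denote by $H$ the identity component of that subgroup.

The derived algebra of any matrix Lie algebra is algebraic, by a theorem of Chevalley \cite[Cor.~7.9]{Bo}. Hence (H2) holds {\it whenever the $g_i$ are weighted affine}, and such fields produce no blow-up. This covers bilinear systems (all weights equal to $1$) and homogeneous nilpotent approximations ($j$-th component of weighted degree $\nu_j-1$).

\section{Examples}\label{Sex}

\begin{example}
Let $Z$ be an affine vector field in the variables $(x_3,x_4)$, and on $\R^4$ take
$$
g_1=\partial_1+x_2Z,\qquad g_2=\partial_2-x_1Z .
$$
Then $\fh=\R Z$. Hypotheses (H1) and (H2) hold in each of the following cases, and Theorem \ref{main} gives the last column.
$$
\begin{array}{c|c|c|c}
Z&\fm&\dim\fm(x)&\text{coincidence}\\ \hline
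x_3\partial_3-x_4\partial_4&\R Z&0\text{ or }1&\text{no}\\
x_3\partial_4&\R Z&0\text{ or }1&\text{no}\\
x_3\partial_4-x_4\partial_3&0&0&\text{yes}\\
\partial_3&\R Z&1&\text{yes}
\end{array}
$$
The first line is the system of \cite[Example 1]{MS} without cut-off, and the last is the Brockett integrator. The algebra $\fg$ is the Heisenberg algebra in all four cases. In the first and third lines $\fh$ even has the same rank at every point. So neither the abstract Lie algebra nor the rank of the bracket distribution decides the question.
\end{example}

\begin{example}
Let $g_1,\dots,g_5$ be a basis of the divergence free affine fields on $\R^2$. Here $\fm=\fh=\fg$ has rank $2$ everywhere, so the coincidence property holds. Since $\dim\fh>3$, Theorem \ref{Killing} shows that the Gronwall estimate behind \cite[Thm.~4.3]{MS} has no version independent of the variation. This is why our proof modifies $u_k$ when $v_k$ is replaced by $v$.
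\end{example}

\begin{example}\label{Exglobal}
The rigid motions of $\R^3$ act linearly on the triples $(a,y,s)\in\R\times\R^3\times\R$. Rotations act on $y$, and the translation by $\xi$ acts by
$$
(a,y,s)\mapsto(a,\ y+a\xi,\ s+2\xi\cdot y+a|\xi|^2).
$$
Let $g_1,\dots,g_6$ be a basis of the corresponding vector fields. Then $\fh=\fg$, and $\fm$ consists of the translations. On $\{y\ne0\}$ the orbits form a regular foliation, defined by the submersion $(a,|y|^2-as)$. Nevertheless $\dim\fm$ drops from $3$ to $1$ at $a=0$. The instability predicted by Theorem \ref{main} is found elsewhere, at the points where $a=0$ and $y=0$.
\end{example}

\section{Definitions and preliminary results}\label{Prel}

We first recall the notions of \cite{AR} and \cite{MS}.

\begin{definition}[{\sc Limit solutions}]
Let $(x,u):[0,T]\to\R^n\times U$ belong to $\mathcal L^1$, with $u(0)=\bar u_0$, and let $v\in L^1(T)$. The map $x$ is an {\it extended limit solution} (E-limit solution) for $(u,v)$ if for each $\tau\in[0,T]$ there are equibounded regular solutions $x_k=x[\bar x_0,\bar u_0,u_k,v_k]$ with
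$$
|(x_k,u_k)(\tau)-(x,u)(\tau)|+\|(x_k,u_k,v_k)-(x,u,v)\|_{L^1}\to0 .
$$
It is a {\it limit solution} if one can take $v_k=v$. In either case it is {\it simple} if one sequence serves for all $\tau$.

The system $g$ has the {\it coincidence property} if, for every drift, all initial data and all $(u,v)$, every E-limit solution is a limit solution.
\end{definition}

The next two definitions give a sufficient condition for this property and an obstruction to it.

\begin{definition}[{\sc Uniform estimate}]\label{Dest}
The {\it uniform estimate} holds for a given drift if for every $R$ there are $C,\delta>0$ and a modulus $\omega$ with the following property. Let $x=x[\bar x_0,\bar u_0,u,v]$ be any regular solution with values in $B_R$, and let $(\bar x_0',v')$ satisfy
$$
\Delta:=|\bar x_0'-\bar x_0|+\int_0^T\omega(|v'-v|)\,dt\le\delta .
$$
Then for every $\varepsilon>0$ there is a regular solution $x'=x[\bar x_0',\bar u_0,u',v']$ with
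$$
\|u'-u\|_\infty\le\varepsilon,\qquad \|x'-x\|_\infty\le C\Delta+\varepsilon .
$$
The estimate is {\it rigid} if one can always take $u'=u$.
\end{definition}

\begin{lemma}\label{Lest}
If the uniform estimate holds, every E-limit solution is a limit solution, and every simple E-limit solution is a simple limit solution.
\end{lemma}
\begin{proof}
Apply the estimate to $(x_k,u_k,v_k)$ with $\bar x_0'=\bar x_0$, $v'=v$ and $\varepsilon=1/k$. Since $V$ is compact and $v_k\to v$ in measure, $\int\omega(|v_k-v|)\,dt\to0$.
\end{proof}

An {\it impulse} is a pair $(x(\cdot),c(\cdot))$ solving the driftless equation in (H1). We write $P_c$ for the diffeomorphism $x(0)\mapsto x(1)$. It is unchanged by reparametrization of $c$, and reversing $c$ gives its inverse. A {\it kick} is a motion of $x$ along a segment, with $u$ fixed. A {\it chain} is a finite concatenation of impulses and kicks, and its {\it cost} is the total length of its kicks. A chain of cost $\ell$ is a trajectory for the model drift, with $\|v\|_{L^1}=\ell$, and it can be run in any time greater than $\ell$.

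\begin{definition}[{\sc Jump gap}]
The system $g$ has a {\it jump gap} if there are $z,z^*\in\R^n\times U$ such that
\begin{itemize}
\item[(i)] $z^*$ is not in the closure of the set of endpoints of impulses starting at $z$;
\item[(ii)] there are equibounded chains starting at $z$ whose costs tend to $0$ and whose endpoints tend to $z^*$.
\end{itemize}
\end{definition}

\begin{lemma}\label{Lgap}
Suppose that $g$ has a jump gap. For the model drift and the initial datum $z$, there is a simple E-limit solution which is not a limit solution. The functional
$$
\int_0^T|v|\,dt+|(x,u)(T)-z^*|
$$
has a minimum over E-limit solutions but not over limit solutions. Under the constraint $\int_0^T|v|\,dt=0$, its infima over the two classes are different.
\end{lemma}
\begin{proof}
Run the $k$-th chain in a time $t_k\to0$, and then keep $u$ constant and $v=0$. In the limit we get a simple E-limit solution with $v=0$ and $(x,u)=z^*$ on $]0,T]$. The functional vanishes there, and it tends to $0$ along the approximating regular solutions. By (i), the endpoints of limit solutions with $v=0$ stay at a positive distance from $z^*$. All the assertions follow.
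\end{proof}

Under (H2), the impulses can be replaced by arbitrary motions along the orbits of $H$. This is a form of the classical approximation of bracket directions by oscillating inputs (cf.\ \cite{BR}, \cite{Liu}). We use the theorem of Palais \cite{P}: a finite-dimensional Lie algebra generated by complete vector fields integrates to the action of a connected Lie group. Let $\Phi_u$ be the time-one flow of $\sum_iu_ig_i$, and set
$$
f(y,u,v):=D\Phi_u(y)^{-1}g_0(\Phi_u(y),u,v).
$$
A {\it generalized trajectory} for $(u,v)\in AC(T)\times L^1(T)$ is a map $x(t)=\Phi_{u(t)}(y(t))$, where $y$ is absolutely continuous and
\begin{equation}\label{gen}
\dot y=f(y,u,v)+X_t(y)\qquad\text{for some }X_\cdot\in L^1([0,T],\fh).
\end{equation}

\begin{lemma}\label{Lred}
Assume {\rm (H2)}. Every regular solution is a generalized trajectory. Conversely, every generalized trajectory $x$ for $(u,v)$ is a uniform limit of regular solutions $x[x(0),u(0),u_k,v]$, with $u_k\to u$ uniformly.
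\end{lemma}
\begin{proof}
The complete fields $\hat g_i$ generate the finite-dimensional algebra $\operatorname{span}\{\hat g_i\}\oplus\fh$, hence a connected Lie group $\hat G$ of diffeomorphisms of $\R^n\times\R^m$. Its action on $\R^m$ is a homomorphism onto the translations. The kernel is connected, because $\R^m$ is simply connected, so it equals $H$. Thus we can identify $\hat G$ with $\R^m\times H$, the pair $(u,h)$ acting on $\R^n$ by $\Phi_uh$.

Given a continuous curve $(u,h)$ in $U\times H$ with $h(0)=\mathrm{id}$, put $\gamma_t:=\Phi_{u(t)}h(t)$ and $x:=\gamma_t(q)$, where
\begin{equation}\label{q}
\dot q=D\gamma_t(q)^{-1}g_0(\gamma_t(q),u,v).
\end{equation}
Absolutely continuous curves $(u,h)$ yield exactly the generalized trajectories, with $y=h(q)$ and $X_t=\dot hh^{-1}$. Curves tangent to the right-invariant distribution spanned by the $\hat g_i$ yield exactly the regular solutions.

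This distribution is bracket generating. By the Chow--Rashevskii theorem, applied in small connected open sets, every continuous curve in $\operatorname{int}U\times H$ is a uniform limit of tangent curves in this set with the same initial point. The same holds in $U\times H$: by convexity we can first move the curve slightly inside, and reach its new initial point along a short tangent segment. Continuous dependence in \eqref{q} concludes the proof.
\end{proof}

The proof of the main theorem is an induction, for which we need a slightly larger class of actions. Let $H$ be the identity component of any real linear algebraic group. An algebraic action of $H$ on $\R^n$, not necessarily faithful, is {\it triangular} if the coordinates split into blocks in which every element has the form
$$
(x^1,x^2,\dots)\mapsto\big(A_1x^1+b_1,\ A_2x^2+b_2(x^1),\ A_3x^3+b_3(x^1,x^2),\ \dots\big),
$$
with matrices $A_j$ and polynomials $b_j$. Subgroups of $\mathbb G$ act in this way. We use the following standard facts.

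\begin{itemize}
\item[(A1)] $H=S\ltimes N$, where $N$ is unipotent and the algebraic representations of $S$ are completely reducible \cite{Mo}. The Lie algebra of $S$ is a sum of ideals $\fk\oplus\fl$. Here $\fk$ is the Lie algebra of a compact connected group $K$, and $\fl$ is the sum of the noncompact simple ideals and the split part of the center. The ideal $\fl$ is spanned by elements which are diagonalizable over $\R$ in every algebraic representation.

\item[(A2)] Orbits are locally closed semialgebraic submanifolds. Every $N$-orbit $Na$ is closed, and there is a smooth map $\sigma:\R^r\to N$, $\sigma(0)=\mathrm{id}$, such that $s\mapsto\sigma(s)a$ is a diffeomorphism onto $Na$ (Chevalley--Rosenlicht; see \cite[\S3.1]{CG}).

\item[(A3)] After a triangular polynomial change of coordinates, $S$ acts linearly and block diagonally, and $K$ acts orthogonally. Indeed, one takes as new $j$-th block a suitable basis of an $S$-invariant complement of $\R[x^1,\dots,x^{j-1}]$ in $\R[x^1,\dots,x^{j-1}]\oplus\operatorname{span}(x^j)$.
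\end{itemize}

For such a group we define $\fm:=\fl\oplus\fn$, where $\fn$ is the Lie algebra of $N$. Both $\fm$ and $\fn$ are ideals, and $\fh=\fk\oplus\fm$.

Under (H2) this agrees with \eqref{defm}. Indeed, $\fl\oplus\fn$ is spanned by elements with real spectrum. Conversely, if $DX(0)$ has real spectrum, then so does $X$ in the faithful representation on polynomials, and hence in every algebraic representation. Its image in the Lie algebra $\fh/(\fl\oplus\fn)$ of a compact algebraic quotient must then vanish.

The last tool is topological. Borel and Serre \cite{BS} proved that $\R^d$ has no fibration with compact connected fibres of positive dimension. We adapt their argument to a finite sequence of balls.

\begin{lemma}\label{LBS}
Let $d\ge1$ and $J:=2^d+1$. Let $\Omega\subset\R^d$ be an open set containing the open unit ball, and let $\pi:\Omega\to\mathcal B$ be a smooth fibre bundle over a manifold, with compact connected fibre $\Sigma$ of positive dimension. Then the oscillation of $|w|$ on some fibre exceeds $1/J$.
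\end{lemma}
\begin{proof}
Suppose not. Put $D_j:=\{|w|<j/J\}$, $\mathcal B_j:=\pi(D_j)$ and $\Omega_j:=\pi^{-1}(\mathcal B_j)$. Then
$$
D_j\subset\Omega_j\subset D_{j+1}\qquad(1\le j<J).
$$
Cohomology is taken with coefficients in $\mathbb Z_2$. A loop in $\mathcal B_{J-1}$ lifts to a loop in $\Omega_{J-1}$, up to homotopy, and this loop contracts in $D_J$. So the cohomology of the fibres forms a constant local system on $\mathcal B_{J-1}$. For $j<J$ we therefore have Leray spectral sequences with compact supports
$$
E_2^{a,b}(j)=H_c^a(\mathcal B_j)\otimes H^b(\Sigma)\ \Longrightarrow\ H_c^{a+b}(\Omega_j).
$$
They are compatible with extension by zero from $j$ to $j+1$, which we call a {\it step}.

We claim that, for $q<d$ and $j+2^q<J$, the group $H_c^q(\mathcal B_j)$ is sent to zero by $2^q$ steps. We argue by induction on $q$. For $i\ge2$ let $Z_i(j)$ be the kernel of the surjection $H^q_c(\mathcal B_j)=E_2^{q,0}(j)\to E_i^{q,0}(j)$. Then $Z_2=0$, and $Z_i=\ker\pi^*$ for $i>q$.

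The step $H_c^q(\Omega_j)\to H_c^q(\Omega_{j+1})$ factors through $H_c^q(D_{j+1})=0$. So one step sends $H_c^q(\mathcal B_j)$ into $\ker\pi^*$, which proves the claim for $q\le1$. For $2\le i\le q$, the quotient $Z_{i+1}/Z_i$ is the image of the differential defined on $E_i^{q-i,i-1}$. The latter is a subquotient of $H_c^{q-i}\otimes H^{i-1}(\Sigma)$. By induction, $2^{q-i}$ steps send $Z_{i+1}$ into $Z_i$. Since $1+\sum_{i=2}^q2^{q-i}\le2^q$, the claim follows.

Now take $q=\dim\mathcal B<d$. The $\mathcal B_j$ are connected $q$-manifolds, so each step is an isomorphism $\mathbb Z_2\to\mathbb Z_2$. This contradicts the claim for $j=1$.
\end{proof}

\section{The rank criterion}\label{Smain}

\begin{theorem}\label{main}
Assume {\rm (H1)} and {\rm (H2)}, and let $\fm$ be given by \eqref{defm}. The following are equivalent:
\begin{itemize}
\item[(i)] $g$ has the coincidence property;
\item[(ii)] $g$ has no jump gap;
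\item[(iii)] $\dim\fm(x)$ is constant on $\R^n$;
\item[(iv)] the uniform estimate holds for every drift.
\end{itemize}
\end{theorem}

The core of the proof is a statement about group actions. An {\it arc} will mean a smooth compact path contained in one orbit. Consider the condition
\begin{itemize}
\item[(O)] {\it every Hausdorff limit of an equibounded sequence of arcs is contained in a single orbit.}
\end{itemize}
Note that such a limit is compact and connected.

\begin{proposition}\label{key}
Suppose that a triangular action on $\R^n$ satisfies {\rm (O)}, or that $\dim\fm(x)$ is constant. Then $\fm(x)=\fn(x)$ for every $x$, and the dimension of this space is constant.
\end{proposition}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Refining the blocks, write $\R^n=E\times Y$, where $E\neq0$ is the first block and the linear part of the action on $E$ is irreducible. Put $Y_e:=\{e\}\times Y$, and choose coordinates as in (A3).

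The vectors of $E$ fixed by the linear part of $N$ form a nonzero invariant subspace, so $N$ acts on $E$ by translations. These translations form an invariant subspace too. Hence $N$ is either transitive or trivial on $E$.

\smallskip
\noindent{\sc Case 1:} {\it $N$ is transitive on $E$.} The stabilizer of $Y_0$ is $H'=S\ltimes N'$, where $N'$ is the kernel of the action of $N$ on $E$. It acts triangularly on $Y_0$, with $\fm'=\fl\oplus\fn'$. For $x\in Y_0$ we have $Hx\cap Y_0=H'x$ and
$$
\dim\fm(x)=\dim\fm'(x)+\dim E,\qquad \dim\fn(x)=\dim\fn'(x)+\dim E .
$$
So either hypothesis passes to $H'$, and by induction the conclusion holds at the points of $Y_0$. It holds everywhere, because $\fm$ and $\fn$ are ideals and $NY_0=\R^n$.

\smallskip
\noindent{\sc Case 2:} {\it $N$ is trivial on $E$.}

{\it Step 1: $\fl$ is trivial on $E$.} Otherwise, by (A1), some element of $\fl$ has an eigenvector $e\in E$ with nonzero real eigenvalue. The half-line $\{(te,0):t>0\}$ then lies in one orbit, while the orbit of the origin lies in $Y_0$. This contradicts (O). It also contradicts the constancy of the rank, since for small $t>0$
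$$
\dim\fm(te,0)>\dim\fn(te,0)\ge\dim\fn(0)=\dim\fm(0).
$$

{\it Step 2: the conclusion on each fibre.} Let $H_e$ and $K_e$ be the identity components of the stabilizers of $e\in E$ in $H$ and in $K$. By Step 1 the Lie algebra of $H_e$ is $\fk_e\oplus\fl\oplus\fn$, so $H_e$ has the same $\fm$ and $\fn$ as $H$. It acts triangularly on $Y_e$, and the connected components of $Hx\cap Y_e$ are $H_e$-orbits. So either hypothesis passes to $H_e$. By induction, $\fm(x)=\fn(x)$ on $Y_e$, with a constant dimension $r(e)$.

If $\dim\fm(x)$ was assumed constant, the proof is complete. It remains to show that (O) forces $r$ to be locally constant. As $r$ is lower semicontinuous, we suppose that $e_k\to e$ with $r(e_k)>r(e)$ and seek a contradiction.

{\it Step 3: a slice in the limit fibre.} Apply (A3) to the action of $H_e$ on $Y_e$, and use the resulting coordinates on $Y$ in all fibres. Now $K_e$ acts orthogonally on $Y_e$ and preserves the subspace $\fn(e,0)$. Hence it preserves the orthogonal complement $W\subset Y$ of this subspace. Choose $\rho>0$ such that
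\begin{equation}\label{transv}
\fn(e',w)+W=Y
\end{equation}
for all $e'$ near $e$ and all $w$ in $W_{3\rho}:=\{w\in W:|w|<3\rho\}$.

For $e'=e$ this sum is direct, by Step 2. So each $H_e$-orbit meets $\{e\}\times W_{3\rho}$ transversally, in a manifold whose tangent space at $(e,w)$ is
$$
\big(\fk_e(e,w)+\fn(e,w)\big)\cap W=\fk_e(e,w).
$$
This space is orthogonal to $w$. Therefore:
\begin{itemize}
\item[($*$)] $|w|$ is constant on each connected subset of $\{e\}\times W_{3\rho}$ that lies in a single $H$-orbit.
\end{itemize}

{\it Step 4: the nearby fibres.} By Step 2 and (A2), the $N$-orbits form a regular foliation of $Y_{e_k}$ with closed, simply connected leaves. For large $k$ it is transverse to $W_{3\rho}$, by \eqref{transv}. It thus induces a foliation $\mathcal F_k$ of $W_{3\rho}$ with relatively closed leaves of dimension $r(e_k)-r(e)>0$. The holonomy of a loop in a leaf of $\mathcal F_k$ is its holonomy in the ambient $N$-orbit, so it is trivial.

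Fix $\varepsilon\in\,]0,1[$. We claim that for large $k$ the leaf through any $w_0$ with $|w_0|<\rho$ lies in the shell $\big||w|-|w_0|\big|<\varepsilon\rho$. If not, for infinitely many $k$ there is an arc in $\{e_k\}\times\{w\in W:|w|\le2\rho\}$ along which $|w|$ changes by $\varepsilon\rho$. By (O), a Hausdorff limit of these arcs lies in one orbit, contrary to ($*$).

The leaves meeting $\{|w|<\rho\}$ are therefore compact, and their union $\Omega$ is open and connected. By Reeb's local stability theorem \cite[\S2.3]{MM}, a compact leaf with trivial holonomy has a basis of saturated product neighborhoods. So the leaves are the fibres of a smooth bundle from $\Omega$ onto a Hausdorff manifold. The oscillation of $|w|/\rho$ on each fibre is at most $2\varepsilon$. For small $\varepsilon$ this contradicts Lemma \ref{LBS}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{Lest} gives (iv)$\Rightarrow$(i), and Lemma \ref{Lgap} gives (i)$\Rightarrow$(ii).

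\smallskip
\noindent(ii)$\Rightarrow$(iii). By Proposition \ref{key} it suffices to prove (O). We first show that
\begin{equation}\label{ends}
\text{if equibounded arcs join $a_k\to a$ to $b_k\to b$, then } b\in\overline{Ha}.
\end{equation}
An arc lifts to $H$, so it is a generalized trajectory for the zero drift and $u\equiv0$. By Lemma \ref{Lred} it is a uniform limit of impulses. Preceding these impulses by a kick from $a$ to $a_k$, we obtain equibounded chains from $(a,0)$ whose costs tend to $0$ and whose endpoints tend to $(b,0)$. By (ii), $(b,0)$ is a limit of endpoints of impulses from $(a,0)$. These endpoints have the form $(\Phi_uh(a),u)$ with $h\in H$, and \eqref{ends} follows.

Next, all orbits are closed. Suppose that $a\in\overline{Hx}\setminus Hx$. The semialgebraic curve selection lemma gives equibounded arcs joining points $a_k\to a$ to a fixed $b\in Hx$. By \eqref{ends}, $b\in\overline{Ha}$. This is impossible, since $\overline{Hx}\setminus Hx$ is closed and invariant by (A2).

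Any two points of a Hausdorff limit of arcs are limits of endpoints of subarcs. By \eqref{ends} they lie in the same orbit, which proves (O).

\smallskip
\noindent(iii)$\Rightarrow$(iv). By Proposition \ref{key}, $\fm(x)=\fn(x)$ has a constant dimension $r$. Fix a drift and $R$. All constants below depend only on these and on $g$, $U$, $T$. Let $x$, $\bar x'_0$, $v'$ be as in Definition \ref{Dest}. By Lemma \ref{Lred}, it is enough to find a generalized trajectory $x'$ for $(u,v')$ with $x'(0)=\bar x'_0$ and $\|x'-x\|_\infty\le C\Delta$.

{\it Step 1: removing the compact part.} Write $x=\Phi_u(y)$ as in \eqref{gen}, and split $X_t=X_t^{\fk}+X_t^{\fm}$. Let $\kappa_t\in K$ be the flow of $X_t^{\fk}$, and put $z:=\kappa_t^{-1}(y)$. Since $\fm$ is an ideal,
\begin{equation}\label{incl}
\dot z-F(t,z,v)\in\fn(z),\qquad F(t,z,v):=D\kappa_t(z)^{-1}f(\kappa_t(z),u(t),v).
\end{equation}
As $K$ and $U$ are compact, $z$ stays in a fixed ball $B_{R_1}$. For the same reason, on each bounded set $F$ has a bound, a Lipschitz constant in $z$ and a modulus of continuity in $v$ which are independent of $u$ and $\kappa$.

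Conversely, let $z'$ be an absolutely continuous solution of \eqref{incl} with $v'$ in place of $v$. Since $\fn$ has constant rank, $\dot z'-F=Z_t(z')$ for some $Z_\cdot\in L^1([0,T],\fn)$. Hence $\Phi_u\kappa_t(z')$ is a generalized trajectory for $(u,v')$. So we need such a $z'$, with $z'(0)=\Phi_{\bar u_0}^{-1}(\bar x_0')$ and $\|z'-z\|_\infty\le C\Delta$.

{\it Step 2: charts along the $N$-orbits.} For $a\in\overline B_{R_1}$ take $\sigma$ as in (A2), and set
$$
\Theta(s,p):=\sigma(s)(a+p),\qquad s\in\R^r,\quad p\in\fn(a)^\perp .
$$
Since $Na$ is closed, there is $\lambda>0$ such that $|\Theta(s,0)|>R_1$ whenever $|s|=\lambda$. On $\{p=0\}$ the map $\Theta$ is injective and has invertible differential. So for small $\eta>0$ it embeds a neighborhood of $\{|s|\le\lambda+1,\ |p|\le3\eta\}$, and $|\Theta|>R_1$ where $|s|=\lambda$ and $|p|\le3\eta$. In this chart the $s$-directions span $\fn$, because the rank is constant.

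Cover $\overline B_{R_1}$ by finitely many of the sets $\Theta(\{|s|<\lambda,\ |p|<\eta\})$. In each chart, \eqref{incl} puts no condition on $\dot s$ and is equivalent to an equation
\begin{equation}\label{peq}
\dot p=G(t,s,p,v).
\end{equation}
Here $G$ is bounded, is Lipschitz in $(s,p)$, and has a modulus $\omega$ in $v$, all uniformly. Choose $\tau>0$ with $\tau\sup|G|<\eta$ in every chart.

{\it Step 3: tracking.} Let $z(t_0)$ belong to one of the covering sets, and write $z=\Theta(s,p)$. During $[t_0,t_0+\tau]$, $|p|$ cannot reach $2\eta$ by the choice of $\tau$, and $|s|$ cannot reach $\lambda$ because $z\in B_{R_1}$. Thus $z$ stays in the chart, however large its variation is.

If $z'(t_0)=\Theta(s_0',p_0')$ is close enough to $z(t_0)$, set $s'(t):=s(t)+s'_0-s(t_0)$. Let $p'$ solve \eqref{peq} with $(s',v')$ in place of $(s,v)$ and $p'(t_0)=p'_0$. Then $z':=\Theta(s',p')$ stays in the chart and solves \eqref{incl} for $v'$. By Gronwall's Lemma, on $[t_0,t_0+\tau]$,
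$$
|z'(t)-z(t)|\le C_1\Big(|z'(t_0)-z(t_0)|+\int_{t_0}^{t}\omega(|v'-v|)\Big).
$$
If $\Delta$ is small, we can repeat this construction $\lceil T/\tau\rceil$ times, and we obtain the required $z'$.
\end{proof}

\begin{remark}
For linear fields $g_i=A_ix$ one has $\fm(0)=0$, so the coincidence property holds if and only if $H$ is compact. For homogeneous nilpotent approximations $\fm=\fh$, so it holds if and only if $\fh$ has constant rank. For weighted affine $g_i$ with rational coefficients, condition (iii) is a first-order sentence over the reals. The coincidence property is then decidable, by the Tarski--Seidenberg theorem.
\end{remark}

\section{General smooth vector fields}\label{Sfurther}

From now on only (H1) is assumed. We say that an impulse or a chain is {\it in $B_R$} if its $x$-component stays in $B_R$. For an impulse with initial point $x$ and path $c$, we call $DP_c(x)$ and $D^2P_c(x)$ its first and second derivatives.

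\begin{theorem}\label{Killing}
The following are equivalent:
\begin{itemize}
\item[(i)] the rigid uniform estimate holds for every drift;
\item[(ii)] the rigid uniform estimate holds for the model drift;
\item[(iii)] for every $R$, the first and second derivatives of the impulses in $B_R$ are uniformly bounded;
\item[(iv)] for every $R$ there is a Lipschitz field $Q$ of uniformly positive definite symmetric matrices on $B_R\times U$ such that every impulse in $B_R$ satisfies
\begin{equation}\label{iso}
DP_c(x)^T\,Q(P_c(x),c(1))\,DP_c(x)=Q(x,c(0)).
\end{equation}
\end{itemize}
If they hold, then $\dim\fh\le n(n+1)/2$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).

\smallskip
\noindent(ii)$\Rightarrow$(iii). A chain defines a composition of maps $P_c$ and translations. If the chain is in $B_R$ and has cost less than $T$, then by (ii) the derivative of this composition at the initial point has norm at most $C$. In particular, first derivatives of impulses in $B_R$ are bounded by $C$.

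For an impulse in $B_R$ starting at $x$, put $h:=P_c$ and
$$
\Gamma(\xi):=Dh(x)^{-1}D^2h(x)(\xi,\cdot).
$$
Consider the closed chain
$$
x\to x+s\xi\to h(x+s\xi)\to h(x)\to x,
$$
made of a kick, an impulse, a kick and the reversed impulse. For small $s>0$ it is in $B_R$, and its cost is at most $(1+C)s|\xi|$. Its derivative is
$$
Dh(x)^{-1}Dh(x+s\xi)=I+s\Gamma(\xi)+o(s).
$$
Repeat it $k$ times with $s=1/k$, concatenate such chains, and let $k\to\infty$. We get
$$
|e^{\Gamma(\xi_1)}\cdots e^{\Gamma(\xi_j)}|\le C\qquad\text{whenever }\sum_i|\xi_i|<T/(1+C).
$$

Suppose that $|\Gamma_k|\to\infty$ along a sequence of impulses in $B_R$, and let $\hat\Gamma\ne0$ be a limit point of $\Gamma_k/|\Gamma_k|$. Then {\it all} finite products of the matrices $e^{\hat\Gamma(\xi)}$ have norm at most $C$. They form a bounded group, which preserves an inner product. The trilinear form $\langle\hat\Gamma(\xi)\eta,\zeta\rangle$ is thus skew in $(\eta,\zeta)$ and symmetric in $(\xi,\eta)$. Such a form vanishes, a contradiction. So $\Gamma$, and with it $D^2h(x)$, is uniformly bounded.

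\smallskip
\noindent(iii)$\Rightarrow$(i). Let $C_0\ge1$ bound the two derivatives of impulses in $B_{R+1}$. By reversal it also bounds $(DP_c)^{-1}$. Let $M>0$ bound $g_0$ on $B_{R+1}\times U\times V$, and set $\rho:=1/(4C_0)$ and $\tau:=\rho/(2C_0M)$. Given a regular solution $x$ in $B_R$ and a time $t_0$, let $h_t:=P_{u|_{[t_0,t]}}$, and let $D$ be the closed ball of radius $\rho$ about $x(t_0)$. The substitution $x=h_t(q)$ turns \eqref{E} into
\begin{equation}\label{pull}
\dot q=Dh_t(q)^{-1}g_0(h_t(q),u,v).
\end{equation}

As long as $t\le t_0+\tau$ and the impulses starting in $D$ remain in $B_{R+1}$, the point $q$ moves by at most $\rho/2$. Hence $h_t(D)$ lies within distance $2C_0\rho=1/2$ of $x(t)$. By continuity, this situation persists up to $t_0+\tau$. On $D$, the right-hand side of \eqref{pull} has a Lipschitz constant in $q$ and a modulus in $v$ that do not depend on $u$. Gronwall's Lemma on $\lceil T/\tau\rceil$ successive intervals gives (i).

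\smallskip
\noindent(iii)$\Rightarrow$(iv). Let $\theta(x):=\min\{1,(R+2-|x|)^+\}$. Let $\theta_c(x)$ be the minimum of $\theta$ along the impulse with initial point $x$ and path $c$. Define
$$
\mathcal N(x,u,\xi):=\sup_{c(0)=u}\theta_c(x)\,|DP_c(x)\xi| .
$$
Each function under the supremum is continuous in $x$. By (iii) in $B_{R+2}$, it is locally Lipschitz where it is positive, with a constant $C|\xi|$ independent of $c$. So $\mathcal N$ is Lipschitz in $x$, with the same constant.

For $x\in B_{R+1}$, $\mathcal N(x,u,\cdot)$ is a norm, with $|\xi|\le\mathcal N\le C|\xi|$. Concatenation of paths shows that impulses in $B_{R+1}$ preserve $\mathcal N$. Applying this to short segments in $U$, we see that $\mathcal N$ is also Lipschitz in $u$ for $x\in B_R$.

Let $Q(x,u)^{-1}$ be the mean value of $\xi\xi^T$ over the unit ball of $\mathcal N(x,u,\cdot)$. This is the Binet--Legendre construction \cite{MT}. It commutes with linear isomorphisms, which gives \eqref{iso}. If two norms agree within a factor $1+\varepsilon$, the resulting forms agree within $(1+\varepsilon)^{2n+2}$. Hence $Q$ is Lipschitz and uniformly positive.

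\smallskip
\noindent(iv)$\Rightarrow$(iii). Identity \eqref{iso} bounds the first derivative of $h:=P_c$. Put $Q':=Q(h(x),c(1))$ and $A(y):=Dh(y)^TQ'Dh(y)$. Since \eqref{iso} holds near $x$ and $Q$ is Lipschitz, $|A(y)-A(x)|\le C|y-x|$ for $y$ near $x$. So $DA(x)$ is uniformly bounded. At $x$ we have
$$
2\,\big(Q'D^2h(\xi,\eta)\big)\cdot Dh\,\zeta=\partial_\xi A(\eta,\zeta)+\partial_\eta A(\xi,\zeta)-\partial_\zeta A(\xi,\eta),
$$
which bounds $D^2h(x)$.

\smallskip
\noindent{\it The bound on the dimension.} By \eqref{iso}, the Lie derivatives
$$
\hat g_iQ+Q\,Dg_i+Dg_i^TQ
$$
vanish as distributions on $B_R\times\operatorname{int}U$. The commutator of two Lie derivatives is the Lie derivative along the bracket. So the local flow $e^{tX}$ of each $X\in\fh$ preserves $Q(\cdot,0)$. The argument just given then bounds $De^{tX}$ and $D^2e^{tX}$, uniformly in $t$, along trajectories in $B_R$.

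Suppose that $X(a)=0$ and $DX(a)=0$, and take $R>|a|$. Then $e^{tX}$ fixes $a$ and has derivative $I$ there. By the two bounds, for $y$ near $a$ the trajectory $e^{tX}y$ stays in $B_R$, and $|De^{tX}(y)-I|\le1/2$ for all $t$. Hence
$$
\frac{d}{dt}\big(e^{tX}y\cdot X(y)\big)=De^{tX}(y)X(y)\cdot X(y)\ge\tfrac12|X(y)|^2 ,
$$
and boundedness forces $X(y)=0$. So the set where $X$ and $DX$ both vanish is open and closed. The map $X\mapsto(X(0),DX(0))$ is therefore injective on $\fh$. When $X(0)=0$, the matrix $DX(0)$ is skew with respect to $Q(0,0)$. Thus $\dim\fh\le n+n(n-1)/2$.
\end{proof}

Commutativity is a set of bracket relations. We can now determine all the relations that can replace it. A system $\tilde g$ on some $\R^{\tilde n}$ is {\it of type $\fg$} if it satisfies (H1) and $g_i\mapsto\tilde g_i$ extends to a Lie algebra homomorphism on $\fg$. Recall that a Lie algebra is {\it compact} if it is finite-dimensional and is the direct sum of an abelian algebra and a compact semisimple one.

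\begin{theorem}\label{relations}
All systems of type $\fg$ have the coincidence property if and only if $\fg$ is compact. In that case they all satisfy the rigid uniform estimate for every drift. Otherwise one of them has a jump gap.
\end{theorem}

\begin{proof}
Suppose that $\fg$ is compact. By Weyl's theorem its simply connected group is $\R^d\times K$, with $K$ compact. By Palais' theorem this group acts on the state space of any system of type $\fg$. Each $P_c$ is given by an element whose $\R^d$-component is a linear function of $c(1)-c(0)$. These elements stay in a compact set, so Theorem \ref{Killing}(iii) holds. Lemma \ref{Lest} then gives the coincidence property.

Suppose now that $\fg$ is not compact. By Lemma \ref{Lgap} it suffices to find a jump gap.

\smallskip
\noindent{\sc Case 1:} $\dim\fg<\infty$. By Ado's theorem, $\fg$ can be realized faithfully by linear vector fields. For this system $\fm\ne0$. Indeed, if $\fm=0$, then $[\fg,\operatorname{rad}\fg]$, which consists of nilpotent matrices, is zero. Then $\fg$ is reductive and $\fh=\fk$ is compact semisimple, so $\fg$ is compact. Since $\fm(0)=0$, the rank of $\fm$ is not constant, and Theorem \ref{main} gives a jump gap.

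\smallskip
\noindent{\sc Case 2:} $\dim\fg=\infty$. By the bound on the dimension, $g$ violates Theorem \ref{Killing}(iii). The variational system
$$
g_i^{(1)}(x,\xi):=(g_i(x),Dg_i(x)\xi)
$$
is of type $\fg$, and its impulses send $(x,\xi)$ to $(P_c(x),DP_c(x)\xi)$.

Assume first that the first derivatives of the impulses of $g$ in some $B_R$ are unbounded. Then there are impulses of $g^{(1)}$ which start at points $(x_k,\xi_k,u_k)$ with $\xi_k\to0$, keep $x$ in $B_R$, and reach $|\xi|=1$. Stop them when this first happens. Along a subsequence, their initial points tend to some $z$ with $\xi=0$, and their endpoints tend to some $z^*$ with $|\xi|=1$. We can join $z$ to $(x_k,\xi_k,u_k)$ by a short impulse and a kick whose length tends to $0$. Since impulses from $z$ keep $\xi=0$, the system $g^{(1)}$ has a jump gap.

In the remaining case the first derivatives are bounded in every ball, and the second derivatives are unbounded in some ball. Then the impulses of $g^{(1)}$ have unbounded first derivatives in some ball. By the same argument, the variational system of $g^{(1)}$ has a jump gap.
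\end{proof}

The examples in \cite{MS} are built with a cut-off. The last theorem shows that the same behavior occurs for every noncommutative system with compact support. The proof uses a chain pseudo-distance of the kind studied in \cite{FP}, and a degree argument in the spirit of Newman's theorem on periodic maps \cite{Ne}.

\begin{theorem}\label{cutoff}
Let $g_1,\dots,g_m$ have compact support. Then $g$ has the coincidence property if and only if $[g_i,g_j]=0$ for all $i,j$. Otherwise it has a jump gap.
\end{theorem}

\begin{proof}
Commuting fields are covered by Theorem \ref{relations}. Suppose that the fields do not commute, and let their supports lie in $B_R$. Let $\mathcal H$ be the group of the maps $P_c$, where $c$ is a loop in $U$ based at $0$. Let $A$ be the compact set of its common fixed points in $\overline B_R$.

The set $A$ contains $\partial B_R$. It is not all of $\overline B_R$, because some small rectangular loop acts nontrivially. So there is a ball of radius $2\varepsilon$, with center $y_0$, contained in $B_R\setminus A$. Shrinking the loops shows that the orbits of $\mathcal H$ are path connected. Hence every orbit in $B_R\setminus A$ is infinite.

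For $x,y\in\overline B_R$, let $\varrho(x,y)$ be the infimum of the costs of the chains in $\overline B_R$ from $(x,0)$ to $(y,0)$. This is a pseudo-distance, it vanishes along orbits, and $\varrho(x,y)\le|x-y|$.

Assume that $\varrho$ separates the points of $A$. By the Stone--Weierstrass theorem there is $\phi:\overline B_R\to\R^n$, whose components are polynomials in finitely many of the functions $\varrho(a,\cdot)$, such that $|\phi(x)-x|<\varepsilon$ on $A$. The map $\phi$ is Lipschitz and constant on orbits. Let $|y-y_0|<\varepsilon$. On $\partial B_R$, $\phi$ is homotopic to the identity through maps that avoid $y$. By degree theory, $y=\phi(x)$ for some $x$, and necessarily $x\notin A$. So $\phi^{-1}(y)$ is infinite for every such $y$. This contradicts the area formula
$$
\int_{\R^n}\#\phi^{-1}(y)\,dy=\int_{B_R}|\det D\phi|\,dx<\infty .
$$

Hence $\varrho(a,b)=0$ for two distinct points $a,b\in A$. Since $a$ is fixed by $\mathcal H$, the endpoints of the impulses from $(a,0)$ are those reached along straight segments in $U$. They form a compact set which does not contain $(b,0)$. This is a jump gap.
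\end{proof}

\begin{thebibliography}{MDES}

\bibitem[AR]{AR} M.~S. Aronna and F.~Rampazzo, {\it $\mathcal L^1$ limit solutions for control systems}, J. Differential Equations 258 (2015), 954--979.

\bibitem[Bo]{Bo} A.~Borel, {\it Linear Algebraic Groups}, 2nd ed., Springer, 1991.

\bibitem[BS]{BS} A.~Borel and J.-P. Serre, {\it Impossibilit\'e de fibrer un espace euclidien par des fibres compactes}, C. R. Acad. Sci. Paris 230 (1950), 2258--2260.

\bibitem[BR]{BR} A.~Bressan and F.~Rampazzo, {\it Impulsive control systems without commutativity assumptions}, J. Optim. Theory Appl. 81 (1994), 435--457.

\bibitem[CG]{CG} L.~Corwin and F.~P. Greenleaf, {\it Representations of Nilpotent Lie Groups and their Applications, Part I}, Cambridge University Press, 1990.

\bibitem[FP]{FP} A.~Fathi and P.~Pageault, {\it Aubry--Mather theory for homeomorphisms}, Ergodic Theory Dynam. Systems 35 (2015), 1187--1207.

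\bibitem[KBG]{KBG} N.~Khaneja, R.~Brockett and S.~J. Glaser, {\it Time optimal control in spin systems}, Phys. Rev. A 63 (2001), 032308.

\bibitem[L]{Liu} W.~Liu, {\it An approximation algorithm for nonholonomic systems}, SIAM J. Control Optim. 35 (1997), 1328--1365.

\bibitem[MDES]{MDES} E.~Malvetti, G.~Dirr, F.~vom Ende and T.~Schulte-Herbr\"uggen, {\it Reduced control systems on symmetric Lie algebras}, arXiv:2307.13664.

\bibitem[MaS]{MaS} I.~R. Manchester and J.-J.~E. Slotine, {\it Control contraction metrics: convex and intrinsic criteria for nonlinear feedback design}, IEEE Trans. Automat. Control 62 (2017), 3046--3053.

\bibitem[MT]{MT} V.~S. Matveev and M.~Troyanov, {\it The Binet--Legendre metric in Finsler geometry}, Geom. Topol. 16 (2012), 2135--2170.

\bibitem[MM]{MM} I.~Moerdijk and J.~Mr\v{c}un, {\it Introduction to Foliations and Lie Groupoids}, Cambridge University Press, 2003.

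\bibitem[Mo]{Mo} G.~D. Mostow, {\it Fully reducible subgroups of algebraic groups}, Amer. J. Math. 78 (1956), 200--221.

\bibitem[MS1]{MS} M.~Motta and C.~Sartori, {\it On $\mathcal L^1$ limit solutions in impulsive control}, arXiv:1706.00229.

\bibitem[MS2]{MSuv} M.~Motta and C.~Sartori, {\it Unbounded variation and solutions of impulsive control systems}, arXiv:1705.01724.

\bibitem[N]{Ne} M.~H.~A. Newman, {\it A theorem on periodic transformations of spaces}, Quart. J. Math. 2 (1931), 1--8.

\bibitem[P]{P} R.~S. Palais, {\it A global formulation of the Lie theory of transformation groups}, Mem. Amer. Math. Soc. 22 (1957).

\end{thebibliography}

\end{document}
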